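# Computing a Minimum Weight k-Link Path with Rank-Dependent Monge Weights

Claude

*Autonomous unpublished manuscript*

Consider a complete directed acyclic graph on the vertices $0,\dots,n$ in which the weight of an edge may depend on its *rank*, that is, on its place in the path that uses it. Suppose that each weight can be evaluated in constant time and that the weights, indexed by rank, tail, and head, form a three-dimensional Monge array. We give a deterministic algorithm that finds a minimum weight $k$-link path from $0$ to $n$ in $O(n\log(h+2))$ time and $O(n)$ space, where $h=\min\{k-1,n-k\}$. This extends the best known bound for rank-independent weights to a larger class. For rank-independent weights we also lower the bound to $O(n+(n-k)\log(h+2))$, which is linear when $n-k=O(n/\log n)$. We describe applications to constrained paths, quantization, batch scheduling, and line breaking.

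## 1. INTRODUCTION

Let $G$ be the directed acyclic graph (DAG) with vertices $0,1,\dots,n$ and an edge $(i,j)$ for every $i<j$. The edges of a path are its *links*, and the $t$th link has *rank* $t$. We are given an integer $1\le k\le n$ and real weight functions $w_1,\dots,w_k$. The weight of a $k$-link path $0=s_0<s_1<\dots<s_k=n$ is $\sum_t w_t(s_{t-1},s_t)$. We assume two conditions.

**(M1)** Each $w_t$ has the concave Monge property: $w_t(i,j)+w_t(i+1,j+1)\le w_t(i,j+1)+w_t(i+1,j)$ whenever $i+1<j<n$.

**(M2)** The difference $w_{t+1}(i,j)-w_t(i,j)$ is nonincreasing in $i$ and in $j$.

Together they say that $w$ is a three-dimensional Monge array [2]. Our problem is to find a $k$-link path of minimum weight. Evaluating a weight takes constant time, and so does adding, subtracting, or comparing two numbers.

The *rank-independent* case $w_1=\dots=w_k$ has a long history. Matrix searching [1, 2] solves it in $O(nk)$ time, and for integer weights bounded by $U$ there is an $O(n\log U)$ time algorithm [3, 4]. For real weights, Aggarwal, Schieber, and Tokuyama [3] obtained $O(n\sqrt{k\log n}+n\log n)$ time, and Schieber [12] obtained $n2^{O(\sqrt{\log k\log\log n})}$ time for $k=\Omega(\log n)$. Wan [13] gave a linear space algorithm that becomes faster as $k$ approaches $n$. The best bound to date, due to Chi and Lian [6], is $O(n\log(h+2))$, where $h=\min\{k-1,n-k\}$.

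All of these improvements on matrix searching look for a uniform charge per link under which an unconstrained shortest path has $k$ links. This approach does not apply directly when the weights depend on the rank, because even the unconstrained problem must then count links. For general weights satisfying (M1) and (M2) we know of no earlier bound better than the $O(k(n-k+1))$ of matrix searching.

Our main result (Theorem 13) is a deterministic algorithm for all weights satisfying (M1) and (M2) that takes $O(n\log(h+2))$ time and $O(n)$ space. Condition (M2) cannot simply be dropped. Any weights of the form $w_t(i,j)=p(t,j)$ satisfy (M1), and locating a single negative entry of $p$ takes $\Omega((k-1)(n-k))$ evaluations.

Our second result (Theorem 14) is that the rank-independent case can be solved in $O(n+(n-k)\log(h+2))$ time. This improves on [6] whenever $n-k$ is unbounded and $o(n)$. For rank-independent weights with $n-k=\Theta(n)$ we only match the bound of [6], and our constants are much larger.

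The algorithm keeps an estimate of the rank of the optimal path at every point, and each stage reduces the error by a constant factor. A stage builds two rank-independent DAGs by freezing the ranks slightly below and slightly above the estimate. Where a shortest path in one of them leaves the estimate, we learn in which direction to correct it. Where shortest paths in both follow the estimate, we learn the local shape of the optimal path, which saves work in later stages.

Several ingredients are borrowed. The division into blocks and the selection among their marginal gains in Lemma 9 follow Chi and Lian [6]. Changing the number of links one at a time goes back to [5, 1]. Lemma 1 is a variant of the path swap of [3, 12], and corresponds to translation submodularity in discrete convex analysis [11]. Narrowing a region around the optimum in stages is in the spirit of proximity scaling [9].

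The algorithm applies to the following problems:

I. Minimum weight $k$-link paths in a concave Monge DAG with a prescribed range for each vertex.

II. Quantization with a convex charge for moving the thresholds.

III. Batching ordered jobs with convex load costs and quadratic due date penalties.

IV. Least squares line breaking when the line widths form a concave sequence.

Section 2 develops the properties that we need, Section 3 presents and analyzes the algorithm, and Section 4 gives the applications.

## 2. PROPERTIES OF RANK-DEPENDENT MONGE WEIGHTS

Put $w_t=w_1$ for $t<1$ and $w_t=w_k$ for $t>k$. For edges $e,e'$, let $e\wedge e'$ and $e\vee e'$ be their coordinatewise minimum and maximum. Then
$$w_s(e\wedge e')+w_t(e\vee e')\le w_s(e)+w_t(e')\qquad(s\le t).\tag{1}$$
The case $s=t$ follows from (M1). For $s<t$, add to it the inequality $(w_t-w_s)(e\vee e')\le(w_t-w_s)(e')$ given by (M2).

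We add $\varepsilon j$ to every weight of the edge $(i,j)$, where $\varepsilon>0$ is a symbolic infinitesimal. This preserves (1), and it makes the lightest path with given endpoints and a given number of links unique. Indeed, two such paths have the same sum of vertices. By (1), their vertexwise minimum is also lightest for the unperturbed weights, and it has a smaller sum unless the paths coincide.

DEFINITION 1. *Gap* $v$, for $0\le v<n$, lies between vertices $v$ and $v+1$. The link $(i,j)$ *spans* the gaps $i,\dots,j-1$. For an interval of gaps $I=[a,b]$, let $|I|=b-a$. A path *on* $I$ is a path from vertex $a$ to vertex $b+1$. Two intervals *overlap* if they share more than one gap. A *rank function* is an integer function on an interval whose increments are all 0 or 1.

We number the links of a path by consecutive integers, not necessarily from 1. We identify the path with the rank function that maps each gap to the number of the link spanning it. Conversely, every rank function on $I$ is a path on $I$. Two functions are *within $d$* of each other if they differ by at most $d$ at every gap. Let $Y$ be the optimal $k$-link path, numbered from 1.

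LEMMA 1. *Let $P$ and $Q$ be paths spanning $[a,b]$, and let $M+1$ be the maximum of $P-Q$ on $[a,b]$. Suppose that $P-Q<M$ at $a$ and at $b$. For each $t$ with $Q(a)\le t\le P(b)-M$, let $e$ be link $t+M$ of $P$ and $e'$ be link $t$ of $Q$, and replace them by $e\vee e'$ and $e\wedge e'$, respectively. This gives paths $P'\ne P$ and $Q'\ne Q$ with unchanged endpoints, within 1 of $P$ and $Q$, respectively. The first gap of each such $e$ and the last gap of each such $e'$ lie in $[a,b]$.*

*Proof.* Write $e=(u_{t-1},u_t)$ and $e'=(v_{t-1},v_t)$, and let $t_1=Q(a)$ and $t_2=P(b)-M$. The hypothesis gives $t_1+M>P(a)$ and $t_2<Q(b)$. Hence
$$u_{t_1-1}>a\ge v_{t_1-1},\qquad u_{t_2}>b\ge v_{t_2}.$$
So the new links attach to the unchanged parts of the paths, and the last assertion holds. If the maximum is attained at $x$, then $t=Q(x)$ satisfies $t_1\le t<t_2$ and $u_t\le x<v_t$. Thus both paths change.

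If $u_t<v_{t-1}$ for some $t_1\le t\le t_2$, then $P-Q\ge M+2$ at gap $u_t$, which is impossible. So whenever $u_t$ and $v_t$ are exchanged we have $v_{t-1}\le u_t<v_t\le u_{t+1}$. No vertex moves past a neighbor, and the rank functions change by at most 1. ∎

DEFINITION 2. A function $f$ is *peakless* on $I$ if $f(v)\le1+\max\{f(a),f(b)\}$ for all $a\le v\le b$ in $I$. Let $\operatorname{osc}_I f=\max_I f-\min_I f$, and let
$$\operatorname{var}_I f=\max\sum_J(\operatorname{osc}_J f-2),$$
where the maximum is over all families, possibly empty, of nonoverlapping intervals $J\subseteq I$.

LEMMA 2. *If $f$ is peakless on $I$, then its oscillations on any $r$ nonoverlapping subintervals sum to at most $2\operatorname{osc}_I f+r$.*

*Proof.* Let $g(v)=\max\{\min_{u\le v}f(u),\min_{u\ge v}f(u)\}$. Then $g\le f\le g+1$. The function $g$ is nonincreasing up to a minimum of $f$ and nondecreasing after it, so its total variation is at most $2\operatorname{osc}_I f$. ∎

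The next two lemmas concern a rank-independent concave Monge DAG $H$, perturbed as above. A *geodesic* of $H$ is the lightest path with given endpoints and a given number of links.

LEMMA 3. (i) *The difference of two geodesics, taken in either order, is peakless on every interval that both span.*

(ii) *Suppose that $Q$ is lightest among the paths within 1 of it that have the same endpoints and the same first and last link numbers. Then $Q$ is a geodesic.*

*Proof.* By the Monge property, the swap of Lemma 1 does not increase the total weight of the two paths. If (i) failed, a swap would make both geodesics strictly heavier.

For (ii), let $P$ be the geodesic with the same endpoints and numbering as $Q$. If $|P-Q|$ reaches 2, a swap makes $P$ strictly heavier and $Q$ no lighter. Hence $P$ is within 1 of $Q$, and so $P=Q$. ∎

Fix two endpoints, and let $F(m)$ be the weight of the $m$-link geodesic between them. The numbers $\gamma(m)=F(m)-F(m+1)$ are the *gains*. The gains are nonincreasing in $m$, and $\gamma(m)$ does not decrease when the right endpoint moves right [12, Propositions 6 and 7]. By symmetry the same holds when the left endpoint moves left.

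Under our perturbation the gains decrease strictly. The swap of [12, Lemma 5] rearranges the vertices of the geodesics with $m-1$ and $m+1$ links into two $m$-link paths of no greater total weight. If $\gamma(m-1)=\gamma(m)$, both new paths are the $m$-link geodesic. The two original paths then have the same vertices, which is absurd.

Call $\lambda$ a *multiplier* of a path if the path is a lightest one between its endpoints after $\lambda$ is added to every edge weight. Such a path is a geodesic, and its subpaths also have multiplier $\lambda$. The multipliers of the $m$-link geodesic are given by $\gamma(m)\le\lambda\le\gamma(m-1)$, where an undefined bound is omitted.

LEMMA 4. *Let $P$ and $Q$ be geodesics spanning $[a,b]$, with multipliers $\lambda_P$ and $\lambda_Q$. If $(P-Q)(b)\ge(P-Q)(a)+4$, then $\lambda_P<\lambda_Q$.*

*Proof.* The vertices of $P$ among $a+1,\dots,b$ form a subpath with $m=P(b)-P(a)-1$ links. The links of $Q$ that span $[a,b]$ form a subpath with $m'=Q(b)-Q(a)+1\le m-2$ links, whose endpoints enclose those of the first. Let $\gamma$ and $\gamma'$ be the respective gains. Then
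$$\lambda_P\le\gamma(m-1)<\gamma(m')\le\gamma'(m')\le\lambda_Q.\qquad∎$$

We now define the frozen DAGs. For the rest of this section, $R$ is a rank function on $[0,n-1]$ that is within an integer $\delta\ge1000$ of $Y$. Set
$$\rho=\lfloor\delta/250\rfloor,\qquad\eta=10\rho,\qquad L^\pm(v)=\rho\lfloor R(v)/\rho\rfloor\pm8\eta.$$
Both $L^+-R$ and $R-L^-$ lie between $7\eta$ and $9\eta$.

An edge $(i,j)$ is *short* if $R(j-1)-R(i)\le2\delta$. A path within $\delta$ of $R$, such as $Y$, has only short links. If $e$ and $e'$ are short, then so are $e\wedge e'$ and $e\vee e'$, since each of them is contained in $e$ or in $e'$.

Let $L$ be $L^+$ or $L^-$, and call its values *labels*. Define a number $\theta_\tau$ for each label $\tau$ by $\theta_{L(0)}=0$ and
$$\theta_{L(v)}-\theta_{L(v-1)}=w_{L(v)}(v-1,v)-w_{L(v-1)}(v-1,v).$$
In the corresponding DAG, $H^+$ or $H^-$, a short edge $e$ has weight
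$$\min_\tau\,\bigl(w_\tau(e)-\theta_\tau\bigr),\tag{2}$$
where $\tau$ ranges over all labels. Any other edge $(i,j)$ has weight $K(n-i)(j-g(i))+\varepsilon j$. Here $g(i)$ is the farthest head of a short edge leaving $i$, and $K$ is a symbolic, sufficiently large number. The symbols $K$ and $\varepsilon$ are handled by storing triples and comparing them lexicographically.

PROPOSITION 5. *The DAGs $H^\pm$ have the concave Monge property. For a short edge $(i,j)$, the minimum in* (2) *is attained by a label in $[L(i),L(j-1)]$. After $O(n)$ preprocessing, each weight can be computed in constant time.*

*Proof.* Let $i<i'<j<j'$. If $(i,j')$ is short, then all four edges in the Monge inequality are short. The inequality then follows from (1), applied to $(i,j')$ and $(i',j)$ with their minimizing labels.

Otherwise, put $X(u)=(j'-g(u))_+-(j-g(u))_+$, where $x_+=\max\{x,0\}$. We have $X(i)\ge1$, and $X(i)\ge X(i')$ because $g$ is nondecreasing. Hence $(n-i)X(i)>(n-i')X(i')$, so the coefficients of $K$ satisfy the Monge inequality strictly.

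By (M2) and the choice of $\theta$, label $L(v-1)$ is at least as good as $L(v)$ for the edge $(i,j)$ when $v\ge j$. The reverse holds when $v\le i$. This proves the second claim. For a short edge it leaves at most $2\delta/\rho+2=O(1)$ labels to examine. ∎

Call a path *regular* if it is $Y$, or if it is a geodesic of $H^+$ or $H^-$ with only short links. Its *label function* $\Lambda$ is $Y$, $L^+$, or $L^-$, respectively. The following lemma compares regular paths even when they are optimal for different weights.

LEMMA 6. *If $P$ and $Q$ are regular paths spanning $[a,b]$, then on $[a,b]$*
$$P-Q\le1+\max\Bigl\{(P-Q)(a),\ (P-Q)(b),\ \max_{[a,b]}(P-\Lambda_P)+\max_{[a,b]}(\Lambda_Q-Q)\Bigr\}.$$

*Proof.* Label each link of $Y$ by its rank, and each link of a frozen geodesic by a minimizing label given by Proposition 5. Suppose that the inequality fails, and apply Lemma 1. In each swapped pair, link $t+M$ of $P$ has label at least $t+M-\max(P-\Lambda_P)$. Link $t$ of $Q$ has label at most $t+\max(\Lambda_Q-Q)$, which is smaller.

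Let the new links, which are short, inherit the old labels. By (1), the total weight computed with these labels does not increase. The actual weight of a link in a frozen DAG is at most its weight under any one label. Hence $P'$ and $Q'$ together weigh no more than $P$ and $Q$. By uniqueness, however, each is strictly heavier than the path it replaces. ∎

We need two consequences. The first says that when both frozen DAGs agree with $R$, their geodesics have nearly the same local shape as $Y$.

LEMMA 7. *Let $P^-$ and $P^+$ be geodesics of $H^-$ and $H^+$ on $I$, both within $2\eta$ of $R$. Then $\operatorname{var}_I(Y-P^\pm)\le40\delta$.*

*Proof.* We have $L^--P^-\le-5\eta$ and $P^+-L^+\le-5\eta$. Lemma 6 therefore gives the following.

1. $P^+-P^-$ is peakless on $I$.
2. $Y-P^-$ is peakless on any subinterval where $Y-R\ge-3\eta$.
3. $P^+-Y$ is peakless on any subinterval where $Y-R\le3\eta$.

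Suppose that $Y-R$ is below $-3\eta$ at two gaps and above $3\eta$ at a gap between them. Then $Y-P^-$ is below $-\eta$ at the outer gaps and above $\eta$ at the inner one, contrary to Lemma 6. The opposite pattern is excluded in the same way, using $P^+-Y$. Thus $I$ splits into at most two parts, each covered by statement 2 or 3.

On each part, $Y-P^\pm$ is a signed sum of at most two peakless functions of oscillation at most $4\delta$. By Lemma 2, the intervals inside one part contribute at most $16\delta$ to the variation. At most one interval meets both parts, and it contributes at most $4\delta$. ∎

The second consequence says that a disagreement with $R$ gives information about $Y$.

DEFINITION 3. A gap $x$ is *high* if $Y(x)\ge R(x)-\delta+8\rho$, and *low* if $Y(x)\le R(x)+\delta-8\rho$. Every gap is at least one of the two.

LEMMA 8. *Let $P$ be a regular geodesic of $H^+$ or $H^-$ on $[a,b]$, and let $d=P-R$. Suppose that $|d(a)|,|d(b)|\le\rho$. If $d(x)\ge\eta$ and $d(x)\ge\max d-5\eta$, then $x$ is high. If the same holds for $-d$, then $x$ is low.*

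*Proof.* Lemma 6 gives $(P-Y)(x)\le1+\max\{\delta+\rho,\ \max d+9\eta\}$. Subtracting $d(x)$, we get
$$R(x)-Y(x)\le1+\max\{\delta-9\rho,\ 14\eta\}\le\delta-8\rho.$$
The other case follows in the same way from the bound on $Y-P$. ∎

## 3. THE ALGORITHM

We use three known tools.

* *Band search.* Given a rank function $X$ on $I$ and an integer $d$, we can find the lightest path on $I$ within $d$ of $X$, with prescribed first and last link numbers, in $O((d+1)(|I|+1))$ time. The candidates for the head of each link form an interval, and a vertex is a candidate for at most $2d+1$ links. One matrix search [1, 2] per link therefore suffices. Only (M1) is needed.
* *Unconstrained paths.* A lightest path between two vertices of a concave Monge DAG can be found in linear time [14, 8].
* *Heap selection.* The $D$ smallest elements of a heap-ordered binary tree can be found in $O(D)$ time, inspecting a node only after its parent [7, 10].

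The algorithm works in stages. The input to a stage is an integer $\delta$, a rank function $R$ within $\delta$ of $Y$, and a rank function $S$ called the *sketch*. Only the increments of $S$ matter, and they affect only the running time.

Initially $\delta=h$. We take $R=S\equiv1$ if $h=k-1$, and $R(v)=S(v)=v+1$ otherwise. If $\delta<1000$, one band search around $R$ finds $Y$. Otherwise we run a stage, which replaces $\delta$ by $\delta'=\delta-2\rho$.

The basic operation of a stage is a procedure Fit, which we describe first. Its input consists of one of the DAGs $H^\pm$, an interval $I=[a,b]$ with $a<b$, integers $z,z'$ with $0\le z'-z\le b-a$, and a rank function $T$ on $I$ called the *hint*. The *target* is the geodesic $P_0$ on $I$ with $P_0(a)=z$ and $P_0(b)=z'$. Let $r=\lfloor\rho/4\rfloor$.

LEMMA 9. *In $O(|I|)$ time,* Fit *either reports failure or returns a geodesic $P$ on $I$, together with a multiplier, such that $P(a)=z$ and $|P(b)-z'|\le\rho$. Such a $P$ is within $\rho+1$ of $P_0$. The procedure does not fail if*
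$$\sum_W\operatorname{osc}_W(T-P_0)\le100\delta\tag{3}$$
*for every partition of $I$ into $r$ intervals $W$.*

*Proof.* The bound on $P-P_0$ follows from Lemma 3(i). Let $m=z'-z+1$. If $m\le\rho$, return the single link $(a,b+1)$ with multiplier $\gamma(1)$. Otherwise $|I|\ge\rho$, and we divide $I$ into $r$ blocks of nearly equal size. Note that $r=\Theta(\delta)$. Let $m_W$ be the number of values taken by $T$ on block $W$.

*Step I.* In each block $W$, compute the $m_W$-link geodesic on $W$. To do so, run band searches around $T$ with $d=1,2,4,\dots$, until the result passes the test of Lemma 3(ii).

*Step II.* Order the gains of all blocks decreasingly, breaking ties by block. Let $A$ contain the first $m_W-1$ gains of each block $W$, and let $A^*$ contain the $m-r$ largest gains overall. We look for the smallest gain $\lambda$ in $A^*$.

Let $D=101\delta$. Find the $D$ smallest gains in $A$ and the $D$ largest outside $A$, or all of them if there are fewer. Each task is a heap selection on $r$ sorted lists, hung below a binary tree of $O(r)$ dummy nodes. The lists are generated on demand. The next entry requires the geodesic with one more or one fewer link, which by Lemma 3(i) is found by a band search with $d=2$.

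If $|A\triangle A^*|<D$, then $\lambda$ is among the selected gains, and $A$ and $A^*$ agree on all other gains. Ordinary linear time selection then finds $\lambda$.

*Step III.* Add $\lambda$ to all edge weights and find a lightest path on $I$. Return it if its number of links is within $\rho$ of $m$.

Assume (3). By Lemma 3(i), the geodesic sought in Step I is within $\operatorname{osc}_W(T-P_0)+1$ of $T$. So Step I takes $O((|I|/r)(\delta+r))=O(|I|)$ time. Step II generates $O(\delta)$ gains in $O(|I|/r)$ time each, and Step III is linear.

It remains to show that the steps succeed. Suppose that a geodesic on $I$ and one geodesic on each block have a common multiplier. By Lemma 4, the number of links of the former that meet $W$ is within 3 of the number of links of the geodesic on $W$. At most $r-1$ block boundaries are crossed, so the total numbers of links differ by at most $4r$.

Apply this to $P_0$, a multiplier $\lambda_0$ of it, and the block geodesics determined by the set $A_0$ of gains greater than $\lambda_0$. We get $|A\triangle A_0|\le100\delta+3r$. Also $|A_0\triangle A^*|\le4r$, since both sets are initial segments of the order. Hence $|A\triangle A^*|<D$, and Step II finds $\lambda$. The block geodesics determined by $A^*$ have multiplier $\lambda$ and $m$ links in total. The same observation shows that the number of links in Step III is within $4r\le\rho$ of $m$.

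For an arbitrary input, we report failure if a step cannot be completed or if this $O(|I|)$ time bound is exceeded. ∎

During a stage we *mark* certain gaps as high or low. The marks cut an interval into *pieces*, where consecutive pieces share their endpoint. Each piece has two *guides*: a geodesic of $H^-$ and a geodesic of $H^+$ that span it. For a guide we store its multiplier and its values on the piece.

To *test* an interval $[a,b]$, call Fit in both DAGs with $z=R(a)$ and $z'=R(b)$. The test *passes* if both calls return paths within $6\eta$ of $R$. These paths then become the guides, and there are two cases.

*Case 1.* Both paths differ from $R$ by less than $\eta$ everywhere. Then $[a,b]$ becomes a single piece.

*Case 2.* Otherwise, mark the first and the last gap at which one of the paths differs from $R$ by at least $\eta$. These gaps are interior, and Lemma 8 classifies each as high or low. They cut $[a,b]$ into two or three pieces. Since the differences change by at most 1 per gap, the guides are within $\eta$ of $R$ on the first and last pieces.

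To *join* adjacent pieces $[a,c]$ and $[c,b]$ whose guides are within $\eta$ of $R$, test $[a,b]$. In each DAG the hint is obtained by concatenating the increments of the two guides. If the test passes, its pieces replace the two old ones. Otherwise we keep the old pieces and mark $c$ according to the next lemma.

LEMMA 10. *Suppose that the test in a join does not pass because of the call in $H\in\{H^-,H^+\}$. Let $\lambda_1$ and $\lambda_2$ be the multipliers of the left and right guides in $H$. Then $c$ is high if $\lambda_1>\lambda_2$, and low otherwise.*

*Proof.* Let $P_0$ be the target, let $\lambda_0$ be a multiplier of it, and let $d=P_0-R$. Comparing $P_0$ with each guide by Lemma 3(i) gives
$$\min\{0,d(c)\}-2\eta-1\le d\le\max\{0,d(c)\}+2\eta+1.\tag{4}$$
Suppose that $|d(c)|\le3\eta$. On each piece, the hint minus $P_0$ is peakless and has oscillation at most $12\eta+2\le\delta$. By Lemma 2, the sum in (3) is at most $4\delta+r+1$. So Fit returns a path within $5\eta+\rho+2\le6\eta$ of $R$, contrary to the assumption.

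Hence $|d(c)|>3\eta$. The path $P_0$ is regular, because $R$ restricted to $[a,b]$ is a competing path with only short links. If $d(c)>3\eta$, then $c$ is high by (4) and Lemma 8. Moreover, $P_0$ rises by more than $\eta$ relative to the left guide and falls by more than $\eta$ relative to the right guide. Lemma 4 gives $\lambda_1>\lambda_0>\lambda_2$. Symmetrically, if $d(c)<-3\eta$, then $c$ is low and $\lambda_1<\lambda_0<\lambda_2$. ∎

We can now describe a stage. Fix a binary tree of intervals with root $[0,n-1]$. A node $[a,b]$ with $b-a\ge2$ has children $[a,c]$ and $[c,b]$, where $c=\lfloor(a+b)/2\rfloor$. A stage has three steps.

*Step 1.* Construct $H^\pm$ and cut $[0,n-1]$ into pieces.

*Step 2.* Compute a rank function within $\delta'$ of $Y$.

*Step 3.* Update the sketch.

The details are as follows.

*Step 1.* We process the root recursively. A leaf is simply tested. Here Fit returns single links, so the test passes and creates no marks. An internal node $I$ is processed as follows.

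(a) Process the left child.

(b) If the left child contains no marks, test $I$ with the hint $S$ in both DAGs. If the test passes, take its pieces as those of $I$ and return, without visiting the right child.

(c) Otherwise, process the right child. Then join the last piece of the left child to the first piece of the right child.

By induction, the guides of a processed node are within $6\eta$ of $R$ on all its pieces, and within $\eta$ on its first and last pieces. Hence every join is legitimate.

A visited node is *clean* if it contains no marks when its processing ends. The guides of a clean node $I$ come from a test of $I$ itself. A clean internal node is *costly* if its test in (b) did not pass.

*Step 2.* Since $Y(0)=1$ and $Y(n-1)=k$, we can also mark the gaps $0$ and $n-1$. Let $z(x)=R(x)+4\rho$ at a high mark and $z(x)=R(x)-4\rho$ at a low mark. Then $|Y(x)-z(x)|\le\delta-4\rho$.

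Consider a piece $[a,b]$, and let $z'$ be the median of $z(a)$, $z(b)$, and $z(a)+b-a$. For any rank function $X$, the value $X(b)$ is the median of $X(a)$, $X(b)$, and $X(a)+b-a$. A median changes by no more than the largest change in its arguments, so
$$|Y(b)-z'|\le\delta-4\rho,\qquad|R(b)-z'|\le4\rho.$$

Call Fit in $H^+$ on $[a,b]$ with end values $z(a)$ and $z'$, using the guide as the hint. By Lemma 3(i), the guide minus the target is peakless and at most $7\eta$ in absolute value. So (3) holds by Lemma 2. The returned path $P$ is within $14\eta$ of $R$, and hence within $23\eta$ of $L^+$. Applying Lemma 6 in both directions gives
$$|Y-P|\le1+\max\{\delta-3\rho,\ 23\eta\}\le\delta'.$$

Taking either value at each mark, these paths define a function $X$ within $\delta'$ of $Y$. The new estimate is
$$R'(v)=\min_u\bigl(X(u)+(v-u)_+\bigr),$$
which is the largest rank function not exceeding $X$ and is computed in two sweeps. Since $Y-\delta'$ is a rank function not exceeding $X$, we have $Y-\delta'\le R'\le X\le Y+\delta'$.

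*Step 3.* On each maximal costly node, replace the increments of $S$ by those of the node's guide in $H^+$. To do this, write the guide of every costly node into a copy of $S$ when the node is completed, and adopt the copy at the end of the stage.

### 3.1. Time and Space Complexity

Since $2\rho\ge\delta/250$, there are $O(\log(h+2))$ stages. A single stage may take more than linear time, so we amortize. Let $C$ denote the sum of $|I|$ over the costly nodes $I$ of a stage.

LEMMA 11. *A stage takes $O(n+C)$ time.*

*Proof.* Steps 2 and 3 are within this bound. In Step 1 the work at a node $I$, apart from recursive calls, is $O(|I|)$. This accounts for the leaves and the costly nodes. Each child of $I$ has length at least $|I|/3$, and the remaining visited nodes are of three kinds.

If the test in (b) passes, charge the work to the unvisited right child. These children do not overlap.

If $I$ reaches (c), is not clean, and has a clean child, charge the work to that child. Marks are never removed, so clean children of unclean nodes do not overlap.

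If neither child is clean, the only work is a join, and the joined interval lies between two marks. Later joins meet $I$ only in its first and last pieces, so these joined intervals do not overlap.

Each kind therefore contributes $O(n)$. ∎

LEMMA 12. *The sum of $C$ over the first $s$ stages is at most $3ns$.*

*Proof.* Call a node $I$ *heavy* if $\operatorname{var}_I(Y-S)>40\delta$, and *light* otherwise. Let $\Phi$ be the total length of the heavy nodes. The variation on an interval is at least the sum of the variations on nonoverlapping subintervals. In particular, every ancestor of a heavy node is heavy. Initially $Y-S$ is monotone with oscillation at most $\delta$, so $\Phi=0$.

We first show that every costly node $I$ is heavy. Its guides are within $\eta$ of $R$, so by Lemma 9 the targets $P_0^\pm$ of its test are within $2\eta$ of $R$. Lemma 7 gives $\operatorname{var}_I(Y-P_0^\pm)\le40\delta$. If $I$ were light, every partition into $r$ intervals would satisfy
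$$\sum_W\operatorname{osc}_W(S-P_0^\pm)\le80\delta+4r\le100\delta.$$
Both calls in (b) would then return paths within $2\eta+\rho+1$ of $R$, and the test would pass.

By Lemma 7, Step 3 makes each maximal costly node light, and with it all its descendants. The only other nodes whose variation can change are ancestors of costly nodes, and these were already heavy. So Step 3 decreases $\Phi$ by at least $C$.

Finally, replace $\delta$ by $\delta'\ge\delta/2$. A node that becomes heavy has variation greater than $20\delta$. Two nonoverlapping nodes of this kind cannot lie in the same formerly light node. Thus, inside each maximal formerly light node $J$, the new heavy nodes form a chain. A child has at most $2/3$ of the length of its parent, so the chain has total length at most $3|J|$. Hence $\Phi$ grows by at most $3n$. Since $\Phi\ge0$, the lemma follows. ∎

The functions $R$ and $S$, the data for $H^\pm$, and the guides of the current pieces occupy $O(n)$ space. So do a call to Fit and the final band search. We have proved the main result.

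THEOREM 13. *If the weights satisfy* (M1) *and* (M2) *and can be evaluated in constant time, then a minimum weight $k$-link path from $0$ to $n$ can be found deterministically in $O(n\log(h+2))$ time and $O(n)$ space, where $h=\min\{k-1,n-k\}$.*

### 3.2. Rank-Independent Weights

THEOREM 14. *If, in addition, $w_1=\dots=w_k=w$, then the path can be found deterministically in $O(n+(n-k)\log(h+2))$ time and $O(n)$ space.*

*Proof.* A $k$-link path skips $q=n-k$ vertices. We may assume that $0<3q<n-1$, since otherwise the claim is trivial or follows from Theorem 13. For $0<v<n$, let
$$\sigma(v)=w(v-1,v+1)-w(v-1,v)-w(v,v+1).$$
For $i<v<j$, two applications of the Monge property give
$$w(i,j)-w(i,v)-w(v,j)\ge w(i,v+1)-w(i,v)-w(v,v+1)\ge\sigma(v).$$
In linear time, select a set $B$ of $3q$ vertices with the smallest values of $\sigma$.

Suppose that an optimal path skips some $v\notin B$. Inserting $v$ saves at least $\sigma(v)$. The remaining $q-1$ skipped vertices and their neighbors number fewer than $3q$. So some $u\in B$ lies on the path together with both of its neighbors, and deleting $u$ costs $\sigma(u)\le\sigma(v)$. Repeating this exchange gives an optimal path that skips only vertices of $B$.

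Keep only $0$, $n$, and the vertices of $B$ with their neighbors. This leaves $n'+1\le9q+2$ vertices. An edge retains its weight if it skips no kept vertex outside $B$. These edges are closed under containment, so penalizing all other edges as in Proposition 5 preserves the Monge property.

The unpenalized paths with $n'-q\le k$ links correspond to the $k$-link paths of $G$ that skip only vertices of $B$. Corresponding weights differ by a constant. By Theorem 13, the best of these paths is found in $O(q\log(h+2))$ time. ∎

## 4. APPLICATIONS

In each application the weights have the form $w_t(i,j)=w(i,j)+p(t,j)$, where $w$ is concave Monge and $p(t+1,j)-p(t,j)$ is nonincreasing in $j$. Conditions (M1) and (M2) then hold, and Theorem 13 gives an $O(n\log(k+1))$ time algorithm.

We use two standard facts about a convex function $\varphi$ and nondecreasing sequences $x_j$ and $a_t$. The weights $\varphi(x_j-x_i)$ are concave Monge, and $p(t,j)=\varphi(x_j-a_t)$ satisfies the condition above. We assume that $\varphi$ can be evaluated in constant time.

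*Application I.* Given a concave Monge DAG and ranges $[l_t,u_t]$, we want a minimum weight $k$-link path with $l_t\le s_t\le u_t$ for every $t$. Taking prefix maxima of the $l_t$ and suffix minima of the $u_t$ makes both sequences nondecreasing without changing the feasible paths. Let $p(t,j)$ be a symbolically large multiple of $(l_t-j)_++(j-u_t)_+$. The resulting optimum is feasible whenever any path is.

*Application II.* Optimal quantization of sorted, positively weighted values $x_1\le\dots\le x_n$ into $k$ cells is a concave Monge $k$-link problem [15]. Suppose that the cells of an earlier quantizer end at $a_1\le\dots\le a_k$, and that moving the end of cell $t$ to $x_j$ costs $\varphi(x_j-a_t)$, with $\varphi$ convex. Taking this cost as $p(t,j)$ minimizes the quantization error plus the cost of the change.

*Application III.* A sequence of $n$ jobs with nonnegative sizes is to be cut into $k$ nonempty batches, and batch $t$ is run on day $t$. Each day costs a fixed convex function $\varphi$ of its load. Job $v$ costs $\alpha_v(t-d_v)^2$ if it is run on day $t$, where $\alpha_v\ge0$ and $d_v$ is its due date. Let $x_j$ be the total size of the first $j$ jobs, and set
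$$w(i,j)=\varphi(x_j-x_i),\qquad p(t,j)=\sum_{v>j}\alpha_v(2t+1-2d_v).$$
The second term is the cost of deferring the remaining jobs from day $t$ to day $t+1$, and suffix sums give it in constant time. The weight of a path differs from the cost of its schedule by a constant. Also, $p(t+1,j)-p(t,j)=2\sum_{v>j}\alpha_v$ is nonincreasing in $j$.

*Application IV.* A paragraph of $n$ words is to be broken into $k$ nonempty lines of desired widths $\ell_1,\dots,\ell_k$. Suppose that these widths form a concave sequence, as they do when the text fills a convex region. Let $x_j$ be the total width of the first $j$ words. We want to minimize $\sum_t(x_{s_t}-x_{s_{t-1}}-\ell_t)^2$. Extend the sequence concavely by $\ell_{k+1}$. Summation by parts shows that, up to a constant, the objective is the path weight for
$$w(i,j)=(x_j-x_i)^2,\qquad p(t,j)=2(\ell_{t+1}-\ell_t)x_j.$$
Concavity of the widths gives (M2).
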